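# A Sharp Variance Lower Bound for Moment Estimation of Random Nonparametric Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a conditionally independent mixture with $r$ components in $\mathbb R^n$ can be estimated from sample moments of order at most $d$, for fixed $d\ge3$. The coordinate distributions are drawn independently at random, with bounded second moments and symmetrically distributed means. The weights are $O(1/r)$, and the sample size tends to infinity before $n$ does. When $\alpha=nr/\binom nd$ stays in a compact subset of $(0,1)$, we prove an explicit lower bound on the asymptotic variance of every differentiable, Fisher-consistent estimator based on off-diagonal moments. Under a nondegeneracy condition, the bound also holds if all moments up to order $d$ are used. It covers the weights, the component means and, given the matching mixed moments for one coordinate, that coordinate's component distribution functions. Its excess over the variance achieved with known labels grows like $1/(1-\alpha)$. The two-step least squares estimator of Zhang and Kileel, taken at the local minimizer near the truth, attains the bound with their hyperparameters.

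## 1 Introduction

A conditionally independent mixture on $\mathbb R^n$ is a distribution
$$\mathcal D=\sum_{l=1}^r w_l\mathcal D_l,\qquad \mathcal D_l=\bigotimes_{k=1}^n\mathcal D_{kl},\tag{1}$$
whose univariate factors $\mathcal D_{kl}$ need not belong to any parametric family. Zhang and Kileel [16] estimate (1) in two steps. They first fit the weights and means to the off-diagonal entries of the first $d$ sample moment tensors. They then obtain each *general mean* $\int g\,d\mathcal D_{kl}$, such as a value of a distribution function, from a linear least squares problem.

In this paper we ask how much more accurate another estimator could be if it used the same statistics. We answer this for random components, when $r$ is a fixed fraction of the limit set by counting parameters.

### 1.1 Why This Question?

The algorithm in [16] owes its speed to three simplifications. It discards tensor entries with a repeated index, it gives all entries of one order the same weight, and it freezes the first step during the second. Each of these could lose statistical accuracy.

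The experiments in [16] also single out a natural quantity. They measure error against the estimates one would compute if the component labels were known. We compute the asymptotic variance of this difference and show that it cannot be reduced to leading order.

### 1.2 Existing Results

The identifiability and convergence guarantees of [16] for weights and means hold for $r=O(n^{\lfloor d/2\rfloor})$. The error bound [16, Proposition 3.12] involves a smallest singular value that is shown to be positive but is not estimated. Alexandr, Kileel and Sturmfels [1] proved that the masked decomposition has the expected dimension for $r$ up to order $n^{d-2}$. The general theorem of Taveira Blomenhofer and Casarotti [14], applied to the group of monomial matrices, extends this to $r\le\binom nd/n-n$. These algebraic results give no variance bounds.

Efficiency among smooth functions of given statistics is a classical subject [3, 7]. The optimal variance is a matrix expression, here involving matrices with order $n^d$ rows. Zhang, Mickelin, Xu and Singer [17] proved that one weight per moment order is nearly optimal under structural conditions on the moment covariance. Balanov, Bendory and Edidin [2] studied Gaussian latent-variable models in fixed dimension with signal-to-noise ratio tending to zero. There, such weightings match maximum likelihood to leading order. We keep the noise level fixed and let $n$ and $r$ grow, and we find a loss that does not vanish.

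In random matrix theory, a Marchenko–Pastur law for multilinear features was proved in [5], and kernel regression at polynomial sample sizes was analyzed in [10]. These works have one linear condition per data point. Fisher, Li, Marzouk and Schorlepp [6] used the replica method to study random feature regression with a bounded number of derivatives per point. Our problem prescribes the whole gradient at each point.

### 1.3 Our Contributions

We work with the random model of Section 2.1, and we let the sample size tend to infinity first. Let $\alpha=nr/\binom nd$ be bounded away from $0$ and $1$.

In Theorem 2.2 we give a closed-form lower bound on the variance of differentiable, Fisher-consistent moment estimators. For example, take $d=4$, $\alpha=1/2$, equal weights, and equal variances within and between components. Then every such estimator of a weight has at least $29-o(1)$ times the variance achieved with known labels. Estimators that use diagonal entries are covered under the nondegeneracy condition (A4).

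In Theorem 2.3 we show that the estimator of [16], taken at the local minimizer near the truth, attains the bound. So none of the three simplifications costs anything to leading order. In Proposition 2.4 we show that, with suitable hyperparameters, one more moment order removes the loss. The bound is therefore the price of stopping at order $d$, and it is not forced by the missing labels.

The proof identifies influence functions with solutions of a Hermite interpolation problem at the component means. We compute the least weighted norm of a solution and find that it is asymptotically linear in the weighting. This forces a single interpolant to be nearly optimal for all the weightings at once. The random matrix part adapts two standard ideas: leave-one-out resolvent identities [13], and the stepwise reduction of a spectral parameter used to prove local laws [4].

### 1.4 Notation

Put $m=n-1$ and write $x=(u,t)\in\mathbb R^m\times\mathbb R$. The mean of $\mathcal D_l$ is $a_l=(b_l,a_{nl})$, and $\mu_l=\mathcal D_{nl}$. Expectation under $\mathcal D_l$ is $\mathbb E_l$, and $\widehat{\mathbb E}$ is the average over $p$ independent samples from $\mathcal D$. We write $\mu(f)=\int f\,d\mu$, $x^S=\prod_{k\in S}x_k$ and $\partial_S=\prod_{k\in S}\partial/\partial u_k$. Set
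$$\nu=\binom m{d-1},\qquad \beta=\frac r\nu,\qquad \alpha=d\beta=\frac{nr}{\binom nd}.$$

The norm $\|\cdot\|$ is the Euclidean or operator norm. Plain $\mathbb E$ and $\mathbb P$ refer to the random choice of $\mathcal D$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|\le n^\epsilon Y$ w.o.p. for every $\epsilon>0$. When such a bound is stated for all vectors in a subspace, one event serves for all of them. Constants $c,C>0$ do not depend on $n$.

## 2 Method of Moments and Efficiency

### 2.1 Setup

Fix $d\ge3$, a constant $C_0$, a measurable function $g:\mathbb R\to\mathbb R$, and the law of a random probability measure $\mu$ on $\mathbb R$ with finite moments. We assume the following.

- **(A1)** The weights are deterministic, with $0<w_l\le C_0/r$.
- **(A2)** The $\mathcal D_{kl}$ are independent copies of $\mu$, and $\mu(t^2)\le C_0$ almost surely. The random mean $\mu(t)$ is symmetric about $0$ and has variance $1$. The average variance $\sigma^2=\mathbb E\operatorname{Var}_\mu(t)$ is positive.
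- **(A3)** We have $\mu(g^2)\le C_0$ almost surely. Either $g(t)=t$, or $1,t,g$ are linearly independent in $L^2(\mathbb E\mu)$.

A fourth condition is used only to treat diagonal entries.

- **(A4)** No nonzero polynomial $f$ of degree at most $d-2$ has $\mu(f)=0$ almost surely.

For $d=3$, (A4) follows from (A2). Conditions (A2)–(A4) hold, for instance, if $\mu=N(a,\sigma^2)$ with $a$ uniform on $[-\sqrt3,\sqrt3]$ and $g$ is the indicator of a half-line.

Fix a component $j$. The target $\theta$ is either $w_j$ or the general mean $y_j=\mu_j(g)$. The choice $g(t)=t$ gives $y_j=a_{nj}$. By symmetry, nothing is lost in considering the last coordinate.

Let $Z(x)$ list all monomials of degree at most $d$, together with the functions $g(t)u^S$ for $S\subseteq[m]$ with $|S|\le d-1$. The latter are the statistics that the second step of [16] uses for this coordinate.

**Definition 2.1.** A *moment estimator* of $\theta$ at $\mathcal D$ is a statistic $\hat\theta=h(\widehat{\mathbb E}Z)$, where $h$ is differentiable at $\mathbb E_{\mathcal D}Z$ and Fisher-consistent near $\mathcal D$. The latter means that
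$$h(\mathbb E_{\mathcal D'}Z)=\theta(\mathcal D')$$
for every mixture $\mathcal D'$ of the form (1) whose weights, univariate component moments up to order $d$, and general means $\mathcal D'_{nl}(g)$ are close enough to those of $\mathcal D$. The estimator is *off-diagonal* if it uses only the statistics $x^S$ and $g(t)u^S$.

The function $h$ may depend on the true $\mathcal D$. In particular, it may match the off-diagonal statistics using the best weighting matrix for $\mathcal D$. By the delta method, $\sqrt p(\hat\theta-\theta)$ is asymptotically normal with variance
$$V(\hat\theta)=\operatorname{Var}_{\mathcal D}\Phi,\qquad \Phi=\nabla h(\mathbb E_{\mathcal D}Z)^\top Z.$$
We call $\Phi$ the influence function and regard it as defined up to an additive constant.

With known labels, one would use the empirical frequency of component $j$ or the average of $g$ within it. Denote the resulting variance by $V_{\rm or}$, and define $f$ and $\rho$ as follows.

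| $\theta$ | $V_{\rm or}$ | $f$ | $\rho$ |
|---|---|---|---|
| $w_j$ | $w_j(1-w_j)$ | $1$ | $1$ |
| $y_j$ | $\operatorname{Var}_{\mu_j}(g)/w_j$ | $g-y_j$ | $1/w_j$ |

The *excess* $\mathcal E(\hat\theta)$ is defined by
$$V(\hat\theta)=V_{\rm or}+\frac{\rho^2}{r}\,\mathcal E(\hat\theta).\tag{2}$$

The *least squares estimator* of [16] has hyperparameters $\tau_1,\dots,\tau_d>0$. Its first step minimizes
$$\sum_{i=1}^d i!\,\tau_i\sum_{S\subseteq[n],\,|S|=i}\Big(\widehat{\mathbb E}x^S-\sum_l w_la_l^S\Big)^2\tag{3}$$
over weights in the simplex and means. We take the local minimizer $(\hat w,\hat a_1,\dots,\hat a_r)$ near the true parameters, with no preprocessing of the data. If $g(t)=t$, then $\hat y_j=\hat a_{nj}$. Otherwise the second step [16, Proposition 4.1] minimizes over $y\in\mathbb R^r$ the function
$$\sum_{i=1}^d i!\,\tau_i\sum_{S\subseteq[m],\,|S|=i-1}\Big(\widehat{\mathbb E}[g(t)u^S]-\sum_l\hat w_ly_l\hat b_l^S\Big)^2.\tag{4}$$

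### 2.2 The Variance Bound

Let $c_i=(1+\sigma^2)^i-1-i\sigma^2$, and put
$$\zeta=\frac{\alpha}{d-\alpha}\big((1+\sigma^2)^{d-1}-1\big),\qquad
\eta=\frac{\alpha}{d-\alpha}\Big(c_{d-1}+\frac{d-1}{d}\cdot\frac{\alpha}{1-\alpha}\,c_d\Big).$$
Define
$$\mathcal E^*=\begin{cases}d^2\eta,&\theta=w_j,\\[2pt]
\zeta\,\mathbb E\operatorname{Var}_\mu(g)+\eta\big[\operatorname{Var}(\mu(g))+(y_j-\mathbb E\mu(g))^2\big],&\theta=y_j.\end{cases}\tag{5}$$

**Theorem 2.2 (lower bound).** *Assume (A1)–(A3) and $\delta\le\alpha\le1-\delta$ for a fixed $\delta>0$. Let $\epsilon>0$. Then w.o.p. every off-diagonal moment estimator of $\theta$ satisfies*
$$\mathcal E(\hat\theta)\ge\mathcal E^*-n^{-1/2+\epsilon}.$$
*If (A4) holds as well, the same is true of every moment estimator.*

**Theorem 2.3 (attainment).** *Assume (A1)–(A3), $\delta\le\alpha\le1-\delta$, and deterministic hyperparameters with $0<\tau_d\le C_0\tau_i$ for all $i$. Then w.o.p. the least squares estimator is a well-defined off-diagonal moment estimator, and*
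$$\mathcal E(\hat\theta)=\mathcal E^*+O_\prec(n^{-1/2}).$$

The choice $\tau_i=(n-i)!/n!$ made in [16] satisfies this hypothesis. The next result treats small $\alpha$.

**Proposition 2.4.** *Assume (A1)–(A3), $\alpha\le1/2$ and $\tau_i=1/i!$. Then w.o.p. the least squares estimator is well defined, and $0\le\mathcal E(\hat\theta)\prec\alpha+1/n$.*

In the setting of Theorem 2.2, raising the order from $d$ to $d+1$ makes $\alpha=O(1/n)$. With these hyperparameters the excess then drops to $O_\prec(1/n)$.

**Example 2.5.** Take equal weights, $\sigma^2=1$ and $\alpha\to1/2$. The smallest possible ratio $V/V_{\rm or}$ is as follows, up to $o(1)$.

| $d$ | $\zeta$ | $\eta$ | weight $w_j$ | mean $a_{nj}$ |
|---|---|---|---|---|
| $3$ | $3/5$ | $11/15$ | $38/5$ | $7/3+(11/15)a_{nj}^2$ |
| $4$ | $1$ | $7/4$ | $29$ | $15/4+(7/4)a_{nj}^2$ |

### 2.3 Systems of Equations

We first derive linear equations for the influence function, by the usual contamination argument [8]. Below, $\mathbb E_l[\Phi\mid x_k]$ is defined for every real $x_k$ by integrating out the other coordinates.

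**Lemma 2.6.** *After a constant is added, the influence function of any moment estimator satisfies, for all $l\in[r]$ and $k\in[m]$,*
$$\mathbb E_l[\Phi\mid t]=\rho\,\delta_{lj}f(t),\qquad \mathbb E_l[\Phi\mid u_k]\text{ is constant in }u_k.\tag{6}$$

*Proof.* We differentiate the consistency identity along paths of mixtures. Moving weight from component $l'$ to component $l$ shows that $\mathbb E_l\Phi-\mathbb E_{l'}\Phi$ equals $\delta_{lj}-\delta_{l'j}$ if $\theta=w_j$, and $0$ if $\theta=y_j$. So we may arrange that $\mathbb E_l\Phi=\rho\,\delta_{lj}\mu_j(f)$.

Next, contaminate $\mathcal D_{kl}$ by a point mass of size $\varepsilon$ at $x_k$. The right derivative of $h(\mathbb E_{\mathcal D'}Z)$ at $\varepsilon=0$ is $w_l(\mathbb E_l[\Phi\mid x_k]-\mathbb E_l\Phi)$. The right derivative of $\theta$ is $g(x_k)-y_j$ if $\theta=y_j$ and $(k,l)=(n,j)$, and is zero otherwise. This gives (6). ∎

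Let $\mathcal G=\operatorname{span}(1,t,g)$, which has dimension $q\in\{2,3\}$. The off-diagonal statistics and the constants span the space $\mathcal F$ of functions
$$\Psi=\sum_{S\subseteq[m],\,|S|\le d}\Psi_S(t)\,u^S,\qquad \Psi_S\in\mathcal G,\quad \Psi_S\text{ constant if }|S|=d.$$

**Lemma 2.7.** *Assume (A2)–(A4) and $\alpha\ge\delta$. Then w.o.p. the influence function of every moment estimator lies in $\mathcal F$.*

*Proof.* Let $\mathcal P$ be the space of polynomials in $x$ of degree at most $d-2$. We claim that w.o.p. no nonzero $\chi\in\mathcal P$ has $\mathbb E_l\chi=0$ for all $l$.

On the unit sphere of univariate polynomials of degree at most $d-2$, the function $\phi\mapsto\mathbb P(\mu(\phi)\ne0)$ is lower semicontinuous. It is positive by (A4), so it is at least some $c>0$. It follows by induction on the degree that $\mathbb P(\mathbb E_l\chi\ne0)\ge c^{\deg\chi}$ for every nonzero $\chi\in\mathcal P$. Indeed, expand $\chi$ in a variable $x_k$ on which it depends, and apply the induction hypothesis to a nonzero coefficient of a positive power of $x_k$. Then use the independent factor $\mathcal D_{kl}$.

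Thus each new component lowers the dimension of the common kernel of the $\mathbb E_l$ on $\mathcal P$ with conditional probability at least $c^{d-2}$, until that kernel is zero. Since $\dim\mathcal P=O(n^{d-2})$ and $r\ge cn^{d-1}$, the claim follows from a binomial tail bound.

Now expand $\Phi$ in powers of $u_k$. For $e\ge2$, the coefficient of $u_k^e$ lies in $\mathcal P$. By (6) it has mean zero under every $\mathcal D_l$, so it vanishes. Hence $\Phi$ is multilinear in $u$.

Finally, extend a basis of $\mathcal G$ by powers $t^e$, with $2\le e\le d$, to a basis of $\mathcal G+\mathbb R[t]_{\le d}$. The coefficients of the added powers in $\Phi$ are polynomials in $u$ of degree at most $d-2$. They have mean zero under every $\mathcal D_l$ because $f\in\mathcal G$, so they vanish too. ∎

Let $s_l\in\mathbb R^m$ list the variances of $\mathcal D_{1l},\dots,\mathcal D_{ml}$. Define a quadratic form $Q=\sum_lw_lQ_l$ on $\mathcal F$ by
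$$Q_l(\Psi)=\sum_{|B|=1}s_l^B\operatorname{Var}_{\mu_l}\big(\partial_B\Psi(b_l,\cdot)\big)+\sum_{|B|\ge2}s_l^B\,\mu_l\big(\partial_B\Psi(b_l,\cdot)^2\big),\tag{7}$$
where $B$ ranges over subsets of $[m]$.

**Lemma 2.8.** *For $\Phi\in\mathcal F$, the equations (6) read*
$$\Phi(b_l,\cdot)=\rho\,\delta_{lj}f,\qquad \mu_l\big(\nabla_u\Phi(b_l,\cdot)\big)=0\qquad(l\in[r]).\tag{8}$$
*They imply $\operatorname{Var}_{\mathcal D}\Phi=V_{\rm or}+Q(\Phi)$.*

*Proof.* The first claim follows from multilinearity in $u$. For the second, condition on the label $l$ and on $t$, and expand
$$\Phi=\sum_B\partial_B\Phi(b_l,t)\,(u-b_l)^B.$$
The functions $(u-b_l)^B$ are orthogonal, with second moments $s_l^B$. The term $B=\emptyset$ is $\rho\,\delta_{lj}f(t)$, and its variance over $(l,t)$ is $V_{\rm or}$. The other terms contribute $Q(\Phi)$, since for $|B|=1$ the coefficient has $\mu_l$-mean zero by (8). ∎

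The term $B=\emptyset$ is the influence function of the estimator that knows the labels. So $Q(\Phi)$ is also the asymptotic variance of the difference between the two estimators, which is the error measured in [16].

## 3 Minimum-Norm Interpolation and the Lower Bound

Throughout this section we assume (A1)–(A3) and $\delta\le\alpha\le1-\delta$.

### 3.1 Overview

We must minimize $Q$ subject to (8). Identify $\mathcal G$ with $\mathbb R^q$ using the basis $(1,t)$ or $(1,t,g)$, and put $\|\Psi\|^2=\sum_S\|\Psi_S\|^2$. Write $\mathbf 1\in\mathbb R^q$ for the first basis vector, which is the constant function. Define $\omega_l\in\mathbb R^q$ by $\omega_l^\top\phi=\mu_l(\phi)$ for $\phi\in\mathcal G$. Then $\omega_l$ is bounded and independent of $b_l$, and $\omega_l^\top\mathbf 1=1$. Define symmetric matrices $\Omega$ and $\Sigma$ by
$$\Omega=\mathbb E\,\omega_l\omega_l^\top,\qquad \phi^\top\Sigma\phi=\mathbb E\operatorname{Var}_\mu(\phi).$$

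The terms with $|S|=i$ form *level $i$*, and $P_i$ is the projection onto them. A *level operator* $M$ acts by one $q\times q$ matrix $M_i$ on every coefficient of level $i<d$, and by a scalar $M_d$ on level $d$.

On level $d$, Euler's identity makes the values in (8) dependent on the gradients. We remove this dependence by setting
$$\operatorname{grad}_l\Psi=\mu_l\big(\nabla_u\Psi(b_l,\cdot)\big),\qquad
\operatorname{val}_l\Psi=\big(I+(d-1)\mathbf 1\omega_l^\top\big)\Psi(b_l,\cdot)-\mathbf 1\,b_l^\top\operatorname{grad}_l\Psi.$$
Level $d$ cancels in the second expression, which leaves
$$\operatorname{val}_l\Psi=\sum_{|S|\le d-1}b_l^S\big(I+(d-1-|S|)\mathbf 1\omega_l^\top\big)\Psi_S.\tag{9}$$
Define independent, identically distributed matrices $W_l$, each with $q+m$ columns, by
$$W_l^\top\Psi=\nu^{-1/2}(\operatorname{val}_l\Psi,\ \operatorname{grad}_l\Psi),\qquad W=[W_1\,|\cdots|\,W_r].$$

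Let $z=f+(d-1)\mu_j(f)\mathbf 1$. This is $d\mathbf 1$ for $\theta=w_j$ and $g-y_j$ for $\theta=y_j$, so $\|z\|\le C$. The matrix $I+(d-1)\mathbf 1\omega_l^\top$ has determinant $d$. Hence (8) is equivalent to $\Phi=\rho\nu^{-1/2}\Psi$ with
$$\Psi\in\mathcal A:=\{\Psi\in\mathcal F:\ W_l^\top\Psi=\delta_{lj}(z,0)\text{ for all }l\}.$$
By Lemma 2.8 and (2),
$$\mathcal E(\hat\theta)=\beta\,Q(\Psi).\tag{10}$$
We write $\mathcal K=\ker W^\top$ for the space of solutions of the homogeneous equations.

Our main tool is the following proposition. For a level operator $M$, put
$$L(M)=\frac1{1-\beta}\,z^\top\Big(M_{d-1}+\frac{(d-1)\beta}{1-\alpha}\,M_d\,\Omega\Big)z.\tag{11}$$

**Proposition 3.1.** *The matrix $W$ has full column rank w.o.p. Moreover:*

1. *For every deterministic symmetric level operator $\Lambda$ with spectrum in $[1/2,2]$,*
$$\min_{\Psi\in\mathcal A}\langle\Psi,\Lambda\Psi\rangle=L(\Lambda)+O_\prec(n^{-1/2}).$$
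2. *We have $\|W\|\prec1$ and $\|(W^\top W)^{-1}\|\prec1$.*

The proof is given in Appendix A.

We also use the matrix Freedman inequality [15]. Let $D_l$ be symmetric $N\times N$ martingale differences with $\|D_l\|\le\kappa$. If the sum of their conditional second moments has norm at most $v$ almost surely, then
$$\mathbb P\Big(\Big\|\sum_lD_l\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2v+2\kappa x/3}\Big).\tag{12}$$
In particular, let $Y_l$ be independent positive semidefinite matrices of size at most $n^C$, with $\|Y_l\|\le\kappa$ and $\|\sum_l\mathbb EY_l\|\le C$. Then
$$\Big\|\sum_l(Y_l-\mathbb EY_l)\Big\|\prec\kappa+\sqrt\kappa.\tag{13}$$

### 3.2 A Common Minimizer

Let $\Psi^*$ be the element of $\mathcal A$ with least norm. Because $L$ is linear, $\Psi^*$ is almost stationary for every symmetric level operator.

**Lemma 3.2.** *Let $M$ be a deterministic symmetric level operator with $\|M\|\le C$, and let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. Then*
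$$\langle\Psi^*,M\Psi^*\rangle=L(M)+O_\prec(n^{-1/2}),\qquad \|P_{\mathcal K}M\Psi^*\|\prec n^{-1/4}.$$

*Proof.* By scaling, assume $\|M\|\le1/2$. Put $\chi=P_{\mathcal K}M\Psi^*$, and test the form $I\pm M$ on $\Psi^*\mp\frac23\chi\in\mathcal A$. Since $\Psi^*\perp\mathcal K$, we get
$$\min_{\mathcal A}\langle\Psi,(I\pm M)\Psi\rangle\le\|\Psi^*\|^2\pm\langle\Psi^*,M\Psi^*\rangle-\tfrac23\|\chi\|^2.$$
Proposition 3.1, applied to $I$ and $I\pm M$, turns this into
$$\tfrac23\|\chi\|^2\pm\big(L(M)-\langle\Psi^*,M\Psi^*\rangle\big)\le O_\prec(n^{-1/2}).$$
This holds for both signs, which proves both claims. ∎

The forms we need may be degenerate on low levels. The next lemma shows that these levels are controlled on $\mathcal K$. For $\chi\in\mathcal F$, let $\chi_{\rm top}$ be its projection onto the basis functions with $d$ factors. These are $u^S$ with $|S|=d$, and $tu^S$ and $gu^S$ with $|S|=d-1$.

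**Lemma 3.3.**

1. *Every multilinear polynomial $\psi(u)$ of degree at most $d-1$ that vanishes at all $b_l$ satisfies $\|\psi\|\prec\|P_{d-1}\psi\|$.*
2. *Every $\chi\in\mathcal K$ satisfies $\|\chi\|\prec\|\chi_{\rm top}\|$.*

*Proof.* The monomials $b_l^S$ are bounded and orthonormal. By Cauchy–Schwarz, the form $\psi\mapsto\psi(b_l)^2/r$ has norm $O(1/n)$ on degrees at most $d-2$, and norm $O(1)$ on degree $d-1$. Put $\psi'=\psi-P_{d-1}\psi$. Then (13) gives, w.o.p.,
$$\tfrac12\|\psi'\|^2\le\frac1r\sum_l\psi'(b_l)^2=\frac1r\sum_l(P_{d-1}\psi)(b_l)^2\prec\|P_{d-1}\psi\|^2.$$

For part 2, write $\chi=\chi_0+\phi+\xi$. Here $\chi_0$ is a constant, $\phi$ is the part in the span of the $u^S$ with $1\le|S|\le d-1$, and $\xi$ is the rest. Since $\chi(b_l,\cdot)=0$, the coefficients of $t$ and $g$ in $\chi$ vanish at every $b_l$. Part 1 therefore gives $\|\xi\|\prec\|\chi_{\rm top}\|$.

The form $\phi\mapsto\|\nabla\phi(b_l)\|^2/r$ has norm $O(1/n)$, and $\mathbb E\|\nabla\phi(b_l)\|^2\ge\|\phi\|^2$. By (13) and $\|W\|\prec1$,
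$$\tfrac12\|\phi\|^2\le\frac1r\sum_l\|\nabla\phi(b_l)\|^2=\frac1r\sum_l\|\operatorname{grad}_l\xi\|^2\prec\|\xi\|^2.$$
Finally, (9) gives $d\sqrt\beta\,|\chi_0|=\|W^\top\chi_0\|=\|W^\top(\phi+\xi)\|\prec\|\xi\|$. ∎

### 3.3 Proof of Theorem 2.2

We identify quadratic forms with symmetric operators. In (7), the factor $s_l^B$ is independent of $\partial_B\Psi(b_l,\cdot)$ and $\mu_l$, and it has mean $\sigma^{2|B|}$. By orthonormality of the monomials, $\bar Q=\mathbb EQ$ is the level operator
$$\bar Q_i=(c_i+i\sigma^2)\Sigma+c_i\Omega\quad(i<d),\qquad \bar Q_d=c_d.$$
Substituting into (11), and using $\beta/(1-\beta)=\alpha/(d-\alpha)$, we obtain
$$\beta L(\bar Q)=\zeta\,z^\top\Sigma z+\eta\,z^\top\Omega z=\mathcal E^*.\tag{14}$$

Level $d$ does not contribute to the first sum in (7), because its coefficients are constant in $t$. So every term of (7) involves only monomials in $b_l$ of degree at most $d-2$. Cauchy–Schwarz bounds the term indexed by $B$ by $Cn^{d-2}\sum_{S\supseteq B}\|\Psi_S\|^2$. Each $S$ has at most $2^d$ subsets, so
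$$\|w_lQ_l\|\le Cn^{d-2}/r.\tag{15}$$
The right side is $O(1/n)$, and (13) gives $\|Q-\bar Q\|\prec n^{-1/2}$. Also $\|\Psi^*\|\le C$ w.o.p., by Proposition 3.1. Lemma 3.2 now shows that, for all $\chi\in\mathcal K$,
$$Q(\Psi^*+\chi)=L(\bar Q)+O_\prec(n^{-1/2})+O_\prec(n^{-1/4})\|\chi\|+Q(\chi).\tag{16}$$

The matrix $\Sigma+\Omega$ is the Gram matrix of the basis of $\mathcal G$ in $L^2(\mathbb E\mu)$, so it is positive definite. Since $d\ge3$, both $c_{d-1}$ and $c_d$ are positive. Hence $\bar Q(\chi)\ge c\|\chi_{\rm top}\|^2$. By Lemma 3.3 and the bound on $Q-\bar Q$, for each $\epsilon>0$ we have $Q(\chi)\ge n^{-\epsilon}\|\chi\|^2$ on $\mathcal K$ w.o.p.

Completing the square in (16) gives
$$\min_{\mathcal A}Q\ge L(\bar Q)-O_\prec(n^{-1/2}).$$
Together with (10) and (14), this proves the bound for every estimator whose influence function lies in $\mathcal F$. That includes all off-diagonal moment estimators. Under (A4) it includes all moment estimators, by Lemma 2.7. ∎

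## 4 Analysis of the Least Squares Estimator

Let $\mathcal F_0\subseteq\mathcal F$ be the space of multilinear polynomials in $x$ of degree at most $d$. It is the space $\mathcal F$ for the choice $g(t)=t$, so Proposition 3.1 applies to it as well. For weights and means we work in $\mathcal F_0$, and all terms below that involve $g$ are absent.

Put $\gamma_0=0$ and $\gamma_i=d!\,\tau_d/(i!\,\tau_i)$ for $1\le i\le d$. Then $\gamma_i\le C$ and $\gamma_d=1$. Define two diagonal level operators.

- $M^{(1)}$ multiplies $x^S\in\mathcal F_0$ by $\gamma_{|S|}$ and annihilates each $gu^S$.
- $M^{(2)}$ multiplies $gu^S$ by $\gamma_{|S|+1}$ and annihilates $\mathcal F_0$.

**Lemma 4.1.** *Suppose that $W$ has full column rank for the space $\mathcal F_0$. Then the least squares estimator is an off-diagonal moment estimator. Its normalized influence function $\Psi\in\mathcal A$ satisfies*
$$M^{(1)}\Psi\perp\mathcal K\cap\mathcal F_0,\qquad M^{(2)}\Psi\perp\mathcal K.\tag{17}$$

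*Proof.* The rank hypothesis says that the functionals $\chi(a_l)$ and $\partial\chi(a_l)/\partial x_k$, for $l\in[r]$ and $k\in[n]$, are linearly independent on $\mathcal F_0$. Hence the Jacobian $J$ of the model moments in (3), restricted to $\sum_l\dot w_l=0$, is injective. Taking $k=n$ shows that the matrix $(b_l^S)_{|S|\le d-1}$ in (4) has rank $r$.

At the population moments both residuals vanish, so both Hessians are positive definite. By the implicit function theorem, each step has a unique minimizer near the truth, and it depends smoothly on the statistics. For a nearby mixture, the true parameters give zero cost. This proves Fisher consistency.

At zero residual, a least squares fit with weight matrix $D$ has derivative $(J^\top DJ)^{-1}J^\top D$ with respect to its data. In (3), $D$ is a multiple of $\operatorname{diag}(1/\gamma_{|S|})$. The statistics $x^S$ enter the estimator only through the first step. So the coefficients of $M^{(1)}\Psi$ indexed by $S\ne\emptyset$ form a vector in the range of $J$, and the constant coefficient is zero. Thus, for some $(\dot w,\dot a)$ with $\sum_l\dot w_l=0$ and all $\chi\in\mathcal F_0$,
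$$\langle M^{(1)}\Psi,\chi\rangle=\sum_l\big(\dot w_l\chi(a_l)+w_l\dot a_l^\top\nabla\chi(a_l)\big).$$
This vanishes on $\mathcal K\cap\mathcal F_0$.

The same derivative formula for (4) shows that $\langle M^{(2)}\Psi,\chi\rangle$ is a linear combination of the values $\chi^g(b_l)$, where $\chi^g(u)$ is the coefficient of $g$ in $\chi$. These values vanish for $\chi\in\mathcal K$. ∎

Since the Hessian of (3) is positive definite at this minimizer, the alternating least squares algorithm converges to it locally; see [16, Appendix B].

We next split the difference $\chi=\Psi-\Psi^*\in\mathcal K$ according to the two steps. We claim that
$$\chi=\tilde\chi+\chi',\qquad \tilde\chi\in\mathcal K,\quad \chi'\in\mathcal K\cap\mathcal F_0,\quad \|\tilde\chi\|\prec\|\chi^g\|.\tag{18}$$
Indeed, the $g$-coordinate of $\operatorname{val}_l(g\chi^g)$ is $\chi^g(b_l)=0$. So $W^\top(g\chi^g)$ is a vector of interpolation data for $\mathcal F_0$, and its norm is $O_\prec(\|\chi^g\|)$. Proposition 3.1(2) for $\mathcal F_0$ gives $\phi\in\mathcal F_0$ with the same data and $\|\phi\|\prec\|\chi^g\|$. Then $\tilde\chi=g\chi^g-\phi$ satisfies (18).

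Testing (17) against $\tilde\chi$ and $\chi'$ gives
$$\langle M^{(2)}\tilde\chi,\tilde\chi\rangle=-\langle M^{(2)}\Psi^*,\tilde\chi\rangle,\qquad
\langle M^{(1)}\chi',\chi'\rangle=-\langle M^{(1)}(\Psi^*+\tilde\chi),\chi'\rangle.\tag{19}$$

*Proof of Theorem 2.3.* The estimator exists w.o.p. by Proposition 3.1 and Lemma 4.1. By Lemma 3.3(1), the first identity in (19), Lemma 3.2 and (18),
$$\|\chi^g\|^2\prec\langle M^{(2)}\tilde\chi,\tilde\chi\rangle\prec n^{-1/4}\|\tilde\chi\|\prec n^{-1/4}\|\chi^g\|.$$
Hence $\|\tilde\chi\|\prec n^{-1/4}$. In the same way, Lemma 3.3(2) and the second identity give
$$\|\chi'\|^2\prec\langle M^{(1)}\chi',\chi'\rangle\prec n^{-1/4}\|\chi'\|.$$
So $\|\chi\|\prec n^{-1/4}$, and $Q(\chi)\prec n^{-1/2}$. Now (16), (10) and (14) yield the theorem. ∎

*Proof of Proposition 2.4.* Append independent blocks $W_l$ until $\alpha$ lies in $[1/2,3/4]$. The bounds in Proposition 3.1(2) pass to subsets of the columns, so they hold for the original $W$. Therefore Lemma 4.1, (18) and (19) remain valid, and $\|\Psi^*\|\prec1$.

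For $\tau_i=1/i!$, the operators $M^{(1)}$ and $M^{(2)}$ are orthogonal projections. So (19) gives $\|\chi^g\|\le\|\Psi^*\|\prec1$, and then $\|M^{(1)}\chi'\|\le\|\Psi^*+\tilde\chi\|\prec1$. Thus $\Psi$ has norm $O_\prec(1)$ up to an additive constant, and $Q$ ignores constants.

The bound (15) holds for every $r$, so (13) gives $\|Q\|\prec1+n^{d-2}/r$. By (10),
$$0\le\mathcal E(\hat\theta)\prec\beta+n^{d-2}/\nu\le C(\alpha+1/n).\qquad∎$$

## 5 Discussion

For random components with $\alpha$ inside $(0,1)$, formula (5) gives the smallest excess variance of a smooth moment estimator, and the method of [16] reaches it. The factor $1/(1-\alpha)$ comes from the gradient conditions in (8), that is, from not knowing the other coordinates of the means. The factor $1/(1-\beta)$ in (11) comes from the value conditions. Its pole is at $r=\binom{n-1}{d-1}$, the identifiability bound for the second step in [16, Theorem 2.10].

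In this regime a full weighting matrix gives no leading-order gain, and under (A4) neither do the diagonal entries. Raising the moment order does give a gain. For fixed $d$, it leaves the cost per iteration in [16] of the same order in $n$, $p$ and $r$.

Several questions remain. We have not determined how large $p$ must be for the asymptotic variance to apply, or how to reach the local minimizer from an arbitrary start. The lower bound for a general mean allows the $g$-statistics of one coordinate, as in [16]. It does not cover estimators that pool such statistics over all coordinates or that use joint histograms [9].

## Appendix A: Proofs for Interpolation

Here we prove Proposition 3.1. Besides (12), we use two published inequalities.

- **Hypercontractivity** [12, Chapter 10]. A multilinear polynomial of degree at most $d$ in independent, symmetric, uniformly bounded variables of variance one has $L^s$ norm at most $C_s$ times its $L^2$ norm.
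- **The Lieb–Thirring inequality** [11]. If $A,B\succeq0$ and $s\ge1$, then $\operatorname{tr}(B^{1/2}AB^{1/2})^s\le\operatorname{tr}(B^sA^s)$.

### A.1 Estimates for One Component

Split the columns as $W_1=[W_1^{\rm val}\,|\,W_1^{\rm grad}]$, and put $\Gamma=I_m+(d-1)b_1b_1^\top/m$.

**Lemma A.1.**

1. *We have $\|W_1\|\le C$, $\ \|(I-P_d)W_1^{\rm grad}\|\le Cn^{-1/2}$ and $\ \mathbb E[W_1W_1^\top\mid\omega_1]\preceq C\nu^{-1}I$.*
2. *If $U$ is deterministic, has $O(n)$ columns and satisfies $\|U\|\le C$, then $\|U^\top W_1\|\prec n^{-1/2}$.*
3. *If $M$ is a deterministic level operator with $\|M\|\le C$, not necessarily symmetric, then*
$$W_1^\top MW_1=M_{d-1}\oplus M_d\Gamma+O_\prec(n^{-1/2}),$$
$$\operatorname{tr}\big((W_1^{\rm grad})^\top P_{d-1}MW_1^{\rm grad}\big)=(d-1)\,\omega_1^\top M_{d-1}\omega_1+O_\prec(n^{-1/2}).$$

*Proof.* The sum (9) has $O(\nu)$ terms. The $k$th coordinate of the gradient is
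$$\sum_{S\ni k}b_1^{S\setminus\{k\}}\,\omega_1^\top\Psi_S.$$
It has $O(\nu)$ terms, of which $O(\nu/n)$ lie below level $d$. Each $S$ occurs for at most $d$ values of $k$. The two norm bounds in part 1 follow by Cauchy–Schwarz. The third bound follows from orthonormality of the monomials.

Given $\omega_1$, each entry of $U^\top W_1$ is multilinear in $b_1$. By hypercontractivity and Minkowski's inequality, the conditional $L^s$ norm of $\|U^\top W_1\|_F^2$ is at most $C_s$ times its conditional mean. That mean is $O(n/\nu)$, which is $O(1/n)$ since $d\ge3$. Markov's inequality proves part 2.

For part 3, let $e_i$ be the $i$th elementary symmetric polynomial in the squared entries of $b_1$, with at most two entries omitted. Boundedness and Hoeffding's inequality give
$$e_i=\frac{\|b_1\|^{2i}}{i!}+O(n^{i-1})=\frac{m^i}{i!}\big(1+O_\prec(n^{-1/2})\big).$$
By (9), the value block of $W_1^\top MW_1$ is $\nu^{-1}e_{d-1}M_{d-1}+O(1/n)$. The mixed blocks are $O(n^{-1/2})$ by part 1, since $P_dW_1^{\rm val}=0$.

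In the gradient block, the levels below $d$ contribute $O(1/n)$. Level $d$ contributes the diagonal entries $M_d\nu^{-1}e_{d-1}$ and the off-diagonal entries $M_d\nu^{-1}(b_1)_k(b_1)_{k'}e_{d-2}$. These differ from the entries of $M_d\Gamma$ by $O_\prec(n^{-1/2})$ and $O_\prec(n^{-3/2})$, respectively. This proves the first formula.

The trace in the second formula is a sum of $m$ terms of the form $\nu^{-1}e_{d-2}\,\omega_1^\top M_{d-1}\omega_1$, which gives the stated value. ∎

### A.2 Concentration of the Resolvent

Fix $\Lambda$ as in Proposition 3.1, and put $H=W^\top\Lambda^{-1}W$. For $n^{-3d}\le\lambda\le1$, define
$$R=\Big(\Lambda+\lambda^{-1}\sum_lW_lW_l^\top\Big)^{-1},\qquad G_l=\lambda I+W_l^\top R_lW_l,$$
where $R_l$ is $R$ with the $l$th summand omitted. These resolvents lie between $0$ and $2I$. The Woodbury and Schur complement formulas give
$$R_l-R=R_lW_lG_l^{-1}W_l^\top R_l,\qquad I-R\Lambda=\sum_lR_lW_lG_l^{-1}W_l^\top,\qquad G_l^{-1}=\big[(\lambda I+H)^{-1}\big]_{ll}.\tag{20}$$

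Signed permutations of $u$ act orthogonally on $\mathcal F$, commute with $\Lambda$, and preserve the law of $W_lW_l^\top$. So $\bar R=\mathbb ER_1$ commutes with them. Sign changes force the blocks of $\bar R$ between different sets $S$ to vanish. Permutations then show that $\bar R$ is a level operator. Write
$$\Pi=\bar R_{d-1},\qquad \pi=\bar R_d.$$

In the next two lemmas we assume that
$$\max_l\|G_l^{-1}\|\prec K\quad\text{for a deterministic }K\in[1,n^{1/20}].\tag{21}$$

**Lemma A.2.** *Assume (21). Let $U_1,U_2$ be independent of $W_2,\dots,W_r$, with $O(n)$ columns and norm at most $C$. Then*
$$\|U_1^\top(R_1-\bar R)U_2\|\prec Kn^{-1/2}.$$

*Proof.* By conditioning and concatenation, we may take $U_1=U_2=U$ deterministic. For $l\ge2$, let $R_{1l}$ omit the summands $1$ and $l$. Put
$$X_l=U^\top R_{1l}W_l,\qquad G_{1l}=\lambda I+W_l^\top R_{1l}W_l,\qquad \Delta_l=U^\top(R_{1l}-R_1)U=X_lG_{1l}^{-1}X_l^\top.$$
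Since $R_{1l}\succeq R_l$, we have $G_{1l}\succeq G_l$. Let $\mathbb E_{\le l}$ denote expectation given $W_2,\dots,W_l$. As $R_{1l}$ is independent of $W_l$,
$$U^\top(R_1-\bar R)U=-\sum_{l\ge2}(\mathbb E_{\le l}-\mathbb E_{\le l-1})\Delta_l.$$

Fix a small $\epsilon>0$. Let $\tilde\Delta_l=\Delta_l$ on the event that $\|G_{1l}^{-1}\|\le Kn^\epsilon$ and $\|X_l\|^2\le n^{\epsilon-1}$, and let $\tilde\Delta_l=0$ otherwise. This event holds w.o.p., by (21) and Lemma A.1(2). Since $\|\Delta_l\|\le C$ always, replacing $\Delta_l$ by $\tilde\Delta_l$ changes the sum by a matrix whose expected norm is $O(n^{-D})$ for every $D$.

We have $\|\tilde\Delta_l\|\le Kn^{2\epsilon-1}$ and $\tilde\Delta_l^2\preceq K^2n^{3\epsilon-1}X_lX_l^\top$. Integrating first over $W_l$ and using Lemma A.1(1) gives $\mathbb E_{\le l-1}X_lX_l^\top\preceq C\nu^{-1}I$. By Jensen's inequality for the matrix square,
$$\sum_l\mathbb E_{\le l-1}\Big[\big((\mathbb E_{\le l}-\mathbb E_{\le l-1})\tilde\Delta_l\big)^2\Big]\preceq\sum_l\mathbb E_{\le l-1}\tilde\Delta_l^2\preceq CK^2n^{3\epsilon-1}I.$$
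Now apply (12), and let $\epsilon$ be arbitrarily small. ∎

**Lemma A.3.** *Assume (21). Put $\bar G=(\lambda I+\Pi)\oplus(\lambda I+\pi\Gamma)$ and $\varepsilon_n=K^4n^{-1/2}$. Then $\|G_1^{-1}-\bar G^{-1}\|\prec K^3n^{-1/2}$, and*
$$1-\pi\Lambda_d=\frac{\alpha\pi}{\lambda+\pi}+O_\prec(\varepsilon_n),\tag{22}$$
$$I-\Pi\Lambda_{d-1}=\beta\,\Pi(\lambda I+\Pi)^{-1}+\frac{(d-1)\beta}{\lambda+\pi}\,\Pi\Omega+O_\prec(\varepsilon_n).\tag{23}$$

*Proof.* Lemmas A.1(3) and A.2 give $\|G_1-\bar G\|\prec Kn^{-1/2}$. Since $K^2n^{-1/2}\le n^{-2/5}$, assumption (21) implies $\|\bar G^{-1}\|\prec K$. The first claim follows.

Let $M$ be a deterministic level operator with $\|M\|\le1$. Multiply the middle identity in (20) by $M$ and take the expected trace. The matrix $R_1-R$ has rank $O(n)$ and norm at most $2$, so
$$\operatorname{tr}\big(M(I-\bar R\Lambda)\big)=r\,\mathbb E\operatorname{tr}\big(G_1^{-1}W_1^\top MR_1W_1\big)+O(n).\tag{24}$$
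All the random variables here are bounded by a fixed power of $n$. We may therefore take expectations of $O_\prec$ estimates.

First let $M=P_d$. Then $W_1^\top MR_1W_1=0\oplus\pi\Gamma+O_\prec(Kn^{-1/2})$. Since $\Gamma-I$ has rank at most one, the trace on the right of (24) is
$$m\Big(\frac{\pi}{\lambda+\pi}+O_\prec(\varepsilon_n)\Big).$$
The left side is $\binom md(1-\pi\Lambda_d)$, and $rm/\binom md=\alpha+O(1/n)$. This proves (22).

Next let $M$ be supported on level $d-1$. Now the trace must be computed to precision $o(1)$ rather than $o(n)$. We first show that $W_1^\top MR_1W_1$ has nuclear norm $O_\prec(K)$. It is the sum of three pieces.

- The matrix $W_1^\top M\bar RW_1$ has nuclear norm at most $2\|P_{d-1}W_1\|_F^2\le C$, by Lemma A.1(1).
- The $q$ value rows of $W_1^\top M(R_1-\bar R)W_1$ have bounded norm.
- The $m$ gradient rows of $W_1^\top M(R_1-\bar R)W_1$ have operator norm $O_\prec(K/n)$. This follows from Lemma A.2 with $U_1=\sqrt n\,M^\top W_1^{\rm grad}$ and $U_2=W_1$. Their nuclear norm is therefore $O_\prec(K)$.

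So replacing $G_1^{-1}$ by $\bar G^{-1}$ changes the trace in (24) by $O_\prec(\varepsilon_n)$. The matrices $\bar G$ and $W_1$ are independent of $R_1$, so under the expectation we may then replace $R_1$ by $\bar R$ exactly.

The matrix $(\lambda I+\pi\Gamma)^{-1}$ differs from $(\lambda+\pi)^{-1}I$ by a matrix of rank at most one and norm $O_\prec(K)$. The gradient block of $W_1^\top M\bar RW_1$ has norm $O(1/n)$. Lemma A.1(3), applied to $M\bar R$, thus gives
$$\operatorname{tr}\big(\bar G^{-1}W_1^\top M\bar RW_1\big)=\operatorname{tr}\big(M_{d-1}\Pi(\lambda I+\Pi)^{-1}\big)+\frac{d-1}{\lambda+\pi}\,\omega_1^\top M_{d-1}\Pi\omega_1+O_\prec(\varepsilon_n).$$
The left side of (24) is $\nu\operatorname{tr}(M_{d-1}(I-\Pi\Lambda_{d-1}))$. Divide by $\nu$ and let $M_{d-1}$ range over the $q^2$ matrix units. This proves (23). ∎

### A.3 Proof of Proposition 3.1(1)

We first show that (21) improves itself. Under (21) we have $\varepsilon_n\le n^{-3/10}$. Then (22) gives $\pi\Lambda_d\ge1-\alpha-o(1)$, so $\pi\ge\delta/3$ for large $n$. Rewrite (23) as
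$$\Pi\Big(\Lambda_{d-1}+\frac{(d-1)\beta}{\lambda+\pi}\,\Omega\Big)=I-\beta\,\Pi(\lambda I+\Pi)^{-1}+o(1).$$
The matrix in parentheses is bounded. The right side has smallest singular value at least $1/2$, because $\beta<1/3$. Hence $\Pi\succeq cI$ and $\|\bar G^{-1}\|\le C$. By Lemma A.3, exchangeability and a union bound,
$$\max_l\|G_l^{-1}\|\le C\quad\text{w.o.p.}\tag{25}$$

At $\lambda=1$, assumption (21) holds with $K=1$. For $K\ge1$, the definitions give $G_l(\lambda/K)\succeq G_l(\lambda)/K$. So (25) at $\lambda$ implies (21) at $\lambda n^{-1/20}$ with $K=n^{1/20}$, and hence (25) at $\lambda n^{-1/20}$. After $60d$ such steps we obtain (25) at $\lambda=n^{-3d}$.

At this value of $\lambda$, the last identity in (20) gives $\operatorname{tr}(\lambda I+H)^{-1}\le Cnr\le Cn^d$. Thus w.o.p. $H\succeq cn^{-d}I$, so $W$ has full column rank. Moreover,
$$\|H^{-1}-(\lambda I+H)^{-1}\|\le\lambda\|H^{-1}\|^2\le Cn^{-d}.$$
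In particular,
$$\max_l\|(H^{-1})_{ll}\|\le C\quad\text{w.o.p.}\tag{26}$$

Now apply Lemma A.3 at $\lambda=n^{-3d}$ with $K=1$. Equation (22) gives $\pi\Lambda_d=1-\alpha+O_\prec(n^{-1/2})$. Equation (23) then gives
$$\Pi^{-1}=\frac1{1-\beta}\Big(\Lambda_{d-1}+\frac{(d-1)\beta}{1-\alpha}\,\Lambda_d\,\Omega\Big)+O_\prec(n^{-1/2}).$$
By the first claim of Lemma A.3 and exchangeability, the leading $q\times q$ corner of $(H^{-1})_{jj}$ is $\Pi^{-1}+O_\prec(n^{-1/2})$. Finally,
$$\min_{\Psi\in\mathcal A}\langle\Psi,\Lambda\Psi\rangle=(z,0)^\top(H^{-1})_{jj}\,(z,0),$$
and $\|z\|\le C$. This proves part 1. ∎

### A.4 Proof of Proposition 3.1(2)

The bound $\|W\|\prec1$ follows from Lemma A.1(1) and (13).

For the inverse, take $\Lambda=I$. Let $W_{\le k}=[W_1\,|\cdots|\,W_k]$ and $H_k=W_{\le k}^\top W_{\le k}$. Let $T_k$ be the Gram matrix of the columns of $W_k$ after projection away from the earlier blocks. Projecting away from all other blocks can only decrease this matrix, and it produces $((H^{-1})_{kk})^{-1}$. So (26) shows that, for some $c>0$, the event
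$$\mathcal B_k=\{T_l\succeq cI\text{ for all }l\le k\}$$
holds w.o.p. for $k=r$. Note that $\mathcal B_k$ depends only on $W_1,\dots,W_k$.

On $\mathcal B_{k-1}$, the matrix $O=H_{k-1}^{-1/2}W_{\le k-1}^\top$ has orthonormal rows. On $\mathcal B_k$, block inversion gives
$$H_k^{-1}=(H_{k-1}^{-1}\oplus0)+NT_k^{-1}N^\top,\qquad N=\begin{pmatrix}-H_{k-1}^{-1/2}OW_k\\ I\end{pmatrix}.$$
A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal. With $Y=(2/c)\,OW_kW_k^\top O^\top$, we therefore have
$$H_k^{-1}\preceq\big(H_{k-1}^{-1/2}(I+Y)H_{k-1}^{-1/2}\big)\oplus(2/c)I.$$

By Lemma A.1(1), $\|Y\|\le C$ and $\mathbb E[Y\mid W_{\le k-1}]\preceq C\nu^{-1}I$. Fix an integer $s\ge1$. Then $(I+Y)^s\preceq I+C_sY$, and the Lieb–Thirring inequality gives, on $\mathcal B_k$,
$$\operatorname{tr}H_k^{-s}\le\operatorname{tr}\big(H_{k-1}^{-s}(I+C_sY)\big)+C_sn.$$
Put $h_0=0$ and $h_k=\mathbb E[\operatorname{tr}H_k^{-s};\,\mathcal B_k]$. Since $\mathcal B_k\subseteq\mathcal B_{k-1}$, we obtain
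$$h_k\le(1+C_s/\nu)\,h_{k-1}+C_sn.$$
As $r\le\nu$, it follows that $h_r\le C_s'n^d$. By Markov's inequality,
$$\mathbb P\big(\|H^{-1}\|>n^\epsilon,\ \mathcal B_r\big)\le C_s'\,n^{d-s\epsilon}.$$
Since $s$ is arbitrary, $\|(W^\top W)^{-1}\|\prec1$. ∎
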